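# A Sharp Sample Size Threshold for Selecting Correlated Regions with the Thresholded Correlation Gaussian Process

Claude

*Autonomous unpublished manuscript*

*Abstract:* The thresholded correlation Gaussian process (TCGP) of Li, Li and Kang (2024) is designed to find the regions where two imaging modalities are correlated when subjects are few. We determine how many subjects this takes. For a lattice of $m$ voxels in dimension $d\ge2$ and a Matérn kernel of smoothness $\nu>2$, we find the number of voxels that the posterior mislabels and show that no method mislabels fewer, both up to powers of $\log m$. It follows that selection consistency has a sharp threshold at
$$n_*=\frac{d-1}{\nu+d-1}\cdot\frac{4(1-\rho_*)}{\rho_*}\,\log m$$
subjects, where $\rho_*$ is the jump of the correlation at a region boundary and the noise variances are equal. The transition has width $\sqrt{n_*}$. Its profile is the distribution function of the maximum of a Gaussian field over the boundary. The threshold is attained in polynomial time, and it is unchanged when smooth modality-specific variation is added to the images. These results concern maps drawn from the prior. We also find the worst-case threshold, which is strictly larger.

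*Key words and phrases:* Exact recovery; Gaussian process; Multimodal correlation analysis; Phase transition; Selection consistency.

## 1. Introduction

Studies that image the same subjects with two modalities often aim to map where the two measurements are correlated. Such a study may have $10^5$ voxels and only tens or hundreds of subjects, so information has to be shared across space. Li, Li and Kang (2024) introduced the TCGP for this purpose. One Gaussian process is thresholded to define the correlated regions, and further Gaussian processes describe the signal that the modalities share within each subject. In their simulations the posterior finds the regions at sample sizes where voxel-wise testing finds almost nothing.

This raises a basic question: how many subjects are needed to obtain the correct map, and can any method manage with fewer? The available theory does not answer it. Theorem 3 of Li, Li and Kang (2024) takes the number of subjects $n$ to be polynomial in the number of voxels $m$. It also concerns agreement of signs at every point of the continuous domain, an event that has posterior probability zero (Proposition 1). The attainable target is the correct sign at every voxel.

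We answer the question for this target. Put $\gamma=(d-1)/(\nu+d-1)$. Up to powers of $\log m$, both the posterior and the best possible method mislabel $m^\gamma e^{-\Lambda}$ voxels, where $\Lambda$ is the information that the subjects carry at the weakest point of the boundary. The posterior therefore becomes exact as $\Lambda$ passes $\gamma\log m$. This gives a logarithmic sample size with its exact constant, together with the limit law in the critical window.

Three lines of earlier work are relevant.

For thresholded Gaussian process priors, Kang, Reich and Staicu (2018) and Li, Li and Kang (2024) study consistency when $n$ and $m$ are polynomially related. Neither gives error rates or necessary conditions.

For boundary estimation, the minimax volume of the misclassified set under a random design is of order $m^{\gamma-1}$ (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Li and Ghosal (2017) obtain nearly this rate for posteriors on star-shaped regions. Hall and Raimondo (1997, 1998) study approximation below the pixel width on a planar grid, where accuracy depends on the arithmetic of the boundary's slope. The exponent $\gamma$ is thus familiar as a rate. These results do not say how the errors decline as subjects accumulate, or when they disappear.

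For exact recovery, sharp thresholds are known for sparse Gaussian sequences (Butucea et al., 2018), block models (Abbe, Bandeira and Hall, 2016) and Euclidean random graphs (Gaudio et al., 2024). The labels in those problems have no spatial structure. Krishnamurthy (2015) treats arbitrary families of Gaussian means, with upper and lower bounds that differ in the constant. Our labels are so dependent that almost every one is determined by the others, and the difficulty is to count the exceptions on a fixed lattice.

Our proofs borrow several ideas. The use of a pilot followed by refinement is common in the exact recovery literature. Regions of disagreement come from active learning (Hanneke, 2007; Wang, 2011), and pairwise independence of random affine maps is the principle of universal hashing (Carter and Wegman, 1979). The lower bound combines Assouad's scheme (Tsybakov, 2009) with a second moment calculation for occupation densities (Geman and Horowitz, 1980).

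Section 2 describes the model, Section 3 states the theory, and Section 4 gives a polynomial-time decoder. All proofs are in the Supplementary Materials.

## 2. Spatially Varying Correlation Model

### 2.1 Nonparametric model

Let $\mathcal B=[0,1]^d$ with $d\ge2$. The voxels are the $m=(N+1)^d$ points of $\mathcal B_m=\mathcal B\cap N^{-1}\mathbb Z^d$. Write $G_\omega(t)=t\,1\{t>\omega\}$. For $i=1,\dots,n$ and $v\in\mathcal B_m$, we observe
$$
\begin{aligned}
Y_{1,i}(v)&=G_\omega\{\xi(v)\}E_{+,i}(v)+G_\omega\{-\xi(v)\}E_{-,i}(v)+U_{1,i}(v)+\varepsilon_{1,i}(v),\\
Y_{2,i}(v)&=G_\omega\{\xi(v)\}E_{+,i}(v)-G_\omega\{-\xi(v)\}E_{-,i}(v)+U_{2,i}(v)+\varepsilon_{2,i}(v).
\end{aligned}\tag{2.1}
$$
Here $\xi$ and $E_{\pm,i}$ follow $\mathrm{GP}(0,\kappa)$, and $\varepsilon_{k,i}(v)\sim \mathrm N\{0,\tau_k^2(v)\}$. Each $U_{k,i}$ is a centered Gaussian process whose law depends only on $k$. All these processes and noise variables are independent.

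The case $U\equiv0$ is the TCGP model, in which the images are white noise outside the correlated regions. We include $U$ so that each modality may be spatially autocorrelated everywhere. In either case, given $\xi$, the correlation $\rho(v)$ between $Y_{1,i}(v)$ and $Y_{2,i}(v)$ has sign
$$z(v)=1\{\xi(v)>\omega\}-1\{\xi(v)<-\omega\}.$$
The object to be recovered is the sign map $z=\{z(v):v\in\mathcal B_m\}$.

### 2.2 Equivalent model representation

Stack the subjects into $\mathbb R^n$-valued fields $Y_k,E_\pm,U_k$. Define the $\mathbb R^{2n}$-valued fields
$$X=\Big(\frac{Y_1}{\tau_1},\frac{Y_2}{\tau_2}\Big),\qquad a_0=\Big(\frac{U_1}{\tau_1},\frac{U_2}{\tau_2}\Big),\qquad \theta=|\xi|\Big(\frac{E_\sigma}{\tau_1},\frac{\sigma E_\sigma}{\tau_2}\Big),\qquad a_1=a_0+\theta,$$
where $\sigma=\operatorname{sgn}\xi$ and $\theta=0$ where $\xi=0$. With $y=|z|$, model (2.1) becomes
$$X(v)=a_0(v)+y(v)\theta(v)+e(v),\tag{2.2}$$
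where the $e(v)$ are independent standard normal vectors.

## 3. Theory

### 3.1 Notations and definitions

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $H(z',z)$ for the number of voxels at which two maps differ. The joint law of the latent fields $\Theta=(\xi,E_\pm,U_1,U_2)$ and the data is $\mathbb P$, and the posterior is $\Pi(\cdot\mid Y)$. Thus $\Pi(z\mid Y)$ is the posterior probability of the true sign map. The inclusion probability rule $z^{\rm PIP}$ gives a voxel the label $1$ or $-1$ if that label has posterior probability above $1/2$, and the label $0$ otherwise.

**Assumption 1.** The kernel $\kappa$ is a Matérn correlation kernel of smoothness $\nu>2$. The threshold $\omega>0$ is fixed, $\tau_1$ and $\tau_2$ are known positive Lipschitz functions, and the $U_{k,i}$ have $C^1$ paths on $\mathcal B$.

**Assumption 2.** As $m\to\infty$, the number of subjects $n=n(m)$ tends to infinity, at any rate.

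The differentiability required by Li, Li and Kang (2024) already implies $\nu>2$. Throughout,
$$L=\log m,\qquad \gamma=\frac{d-1}{\nu+d-1},\qquad b=m^{-1/(\nu+d-1)},\qquad q=\lceil\nu\rceil-1.$$
Then $mb^{\nu+d-1}=1$ and $m^\gamma=mb^\nu=b^{1-d}$. Both $Nb$ and $1/(Nb^\nu)$ grow like positive powers of $m$.

**Definition 1.** Let $\Gamma_\pm=\{x\in\mathcal B:\pm\xi(x)=\omega\}$ and $\Gamma=\Gamma_+\cup\Gamma_-$. Put $I(x)=\omega^2\{\tau_1^{-2}(x)+\tau_2^{-2}(x)\}/8$ and
$$\Lambda=\min_{x\in\Gamma}\frac{|\theta(x)|^2}{8}=\min_\pm\min_{x\in\Gamma_\pm}I(x)\sum_{i=1}^nE_{\pm,i}^2(x),\qquad M=m^\gamma e^{-\Lambda}.$$
If $\Gamma$ is empty, the sign map is constant, and we set $\Lambda=\infty$ and $M=0$.

**Definition 2.** Let $J_xf$ be the Taylor polynomial of $f$ of degree $q$ at $x$. A function $f$ on $[-1,2]^d$, with $\Gamma=\{x\in\mathcal B:|f(x)|=\omega\}$, is *$K$-regular* if the following hold.

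1. $\|f\|_{C^q}\le K$, and $|f(x')-J_xf(x')|\le K|x-x'|^\nu\log(1/|x-x'|)$ whenever $0<|x-x'|\le1/2$.
2. $|\nabla f|\ge1/K$ on $\Gamma$.
3. For each $x\in\Gamma$ and $0<r\le1/K$, some $x^*\in\Gamma$ satisfies $B(x^*,r/K)\subset\mathcal B\cap B(x,r)$.

By Lemma 1, almost every path of $\xi$ is $K$-regular for some $K$.

### 3.2 The number of mislabeled voxels

We first explain why selection has to be assessed on $\mathcal B_m$.

**Proposition 1.** *Let $\rho_0$ be positive at some point of $\mathcal B$ and nonpositive at another. For all $n$, $m$ and data,*
$$\Pi\{\operatorname{sgn}\rho(x)=\operatorname{sgn}\rho_0(x)\text{ for all }x\in\mathcal B\mid Y\}=0.$$

Every true correlation function allowed by Li, Li and Kang (2024) has this property, so their Theorem 3 cannot hold as written. Our main result describes what does hold.

**Theorem 1** (Error law). *Suppose Assumptions 1 and 2 hold.*

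*(i) Let $\tilde z$ be $z^{\rm PIP}$, a draw from the posterior, or the decoder of Section 4. Then*
$$\mathbb P\{H(\tilde z,z)\le L^3M\}\to1.$$

*(ii) For every sequence of estimators $\tilde z$, randomized or not,*
$$\mathbb P\{H(\tilde z,z)\ge\lfloor L^{-3d}M\rfloor\}\to1.$$

The two factors of $M$ come from the two levels of the model. Over a patch of width $b$, the prior lets the boundary move by about $b^\nu$, which sweeps across $mb^{d-1+\nu}=1$ voxel on average. There are about $m^\gamma$ patches, so about $m^\gamma$ labels are left undecided by the other labels. Because the subject fields are smooth, neighboring voxels reveal $a_0(v)$ and $\theta(v)$. Each undecided label is then a test between two known Gaussian means, with error probability about $\exp\{-|\theta(v)|^2/8\}$.

### 3.3 Selection consistency

For the rest of this section let $\tau_1$ and $\tau_2$ be constant, and put
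$$n_*=\frac{\gamma\log m}{I}.$$
Let $W_+$ and $W_-$ be independent centered Gaussian fields with covariance $\kappa^2$, independent of $\xi$. For $s\in[-\infty,\infty]$, with $\max\emptyset=-\infty$, define
$$F_\xi(s)=\mathbb P\Big(\max_{\Gamma_+}W_+\le s,\ \max_{\Gamma_-}W_-\le s\ \Big|\ \xi\Big).$$

**Theorem 2** (Sharp threshold and critical window). *Suppose Assumptions 1 and 2 hold and $(n-n_*)/\sqrt{2n_*}\to s\in[-\infty,\infty]$. Then*
$$\mathbb E\big|\Pi(z\mid Y)-1\{\Lambda>\gamma\log m\}\big|\to0,\qquad \mathbb P(\Lambda>\gamma\log m\mid\xi)\to F_\xi(s)\ \text{ almost surely}.$$
*Moreover, $\mathbb P(z^{\rm PIP}=z\mid\xi)\to F_\xi(s)$ in probability, and every estimator satisfies $\mathbb P(\tilde z=z\mid\xi)\le F_\xi(s)+o_{\mathbb P}(1)$.*

In particular, fix $\epsilon>0$. If $n\ge(1+\epsilon)n_*$, the posterior probability of the true map tends to one. If $n\le(1-\epsilon)n_*$, it tends to zero on the event $\Gamma\ne\emptyset$, and every other method fails as well.

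The next theorem shows that Theorem 2 cannot be made uniform over smooth maps. Write $\mathbb P_f$ for the law of the model when $\xi$ is the fixed function $f$.

**Theorem 3** (Worst-case threshold). *Suppose Assumptions 1 and 2 hold. Fix $\epsilon>0$ and a sufficiently large $K$, and take infima over $K$-regular $f$.*

*(i) If $nI\ge(1-1/d+\epsilon)\log m$, the decoder $\hat z$ of Section 4 satisfies $\inf_f\mathbb P_f(\hat z=z)\to1$.*

*(ii) If $nI\le(1-1/d-\epsilon)\log m$, every estimator satisfies $\inf_f\mathbb P_f(\tilde z=z)\to0$.*

The worst case is a boundary that runs along a layer of voxels. It needs $(\nu+d-1)/d$ times as many subjects as a typical boundary.

We add four remarks. First, if $U\equiv0$ and $\tau_1=\tau_2=\tau$, the correlation jumps by $\rho_*=\omega^2/(\omega^2+\tau^2)$ and $I=\rho_*/\{4(1-\rho_*)\}$. This gives the formula in the abstract. For weak correlations the constant grows like $1/\rho_*$, whereas testing a correlation at one voxel takes order $1/\rho_*^2$ subjects.

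Second, neither $n_*$ nor $F_\xi$ depends on the law of $U$, although a large $U$ makes the observed correlations small. Only the white noise limits recovery.

Third, $1-F_\xi$ is an excursion probability of the kind that random field theory approximates (Adler and Taylor, 2007). Theorem 2 is thus an asymptotic power formula for recovering a whole map. We have not optimized the powers of $\log m$ in Theorem 1, and they may matter at practical resolutions.

Fourth, Theorem 1 remains true when $\omega$ is drawn independently from any prior on $(0,\infty)$. The decoder does not use $\omega$, so Proposition 2 and Theorem 1(ii) apply conditionally on $\omega$, and the passage to the posterior in Section A.3 is unchanged. All our statements concern the exact posterior. We make no claim about Karhunen–Loève truncation or the mixing of samplers.

## 4. Computation

The following decoder attains the bounds above and is also our tool for analyzing the posterior. It uses only $\nu$, $\tau_1$ and $\tau_2$. If $n>L^2$, it keeps the first $\lfloor L^2\rfloor$ subjects.

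### 4.1 Pilot estimates

Choose a maximal $b/2$-separated set of voxels, called *centers*. There are $O(b^{-d})$ of them, and for large $m$ every point of $\mathcal B$ is within $b$ of one. The *window* of a center $x$ is $V_x=\mathcal B_m\cap B(x,4b)$. Each voxel receives its label from its nearest center.

Let $\bar X(v)$ be the average of $X$ over the voxels within $b/L$ of $v$. For $a=(a',a'')\in\mathbb R^n\times\mathbb R^n$, put
$$\langle a\rangle=a'\cdot a'',\qquad \chi(a)=\operatorname{sgn}\langle a\rangle\,1\{|\langle a\rangle|>n^{3/4}\}.$$

*Step 1.* Call a center $x$ *mixed* if $\{\bar X(v):|v-x|\le2b\}$ has diameter greater than $1$. A center that is not mixed assigns the constant label $\chi\{\bar X(x)\}$.

*Step 2.* At a mixed center, let $\hat a_0$ and $\hat a_1$ be two points of $\{\bar X(v):v\in V_x\}$ at maximal distance, ordered so that $|\langle\hat a_0\rangle|\le|\langle\hat a_1\rangle|$. For $v\in V_x$, put
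$$\hat\ell(v)=\tfrac12\{|X(v)-\hat a_0|^2-|X(v)-\hat a_1|^2\}.$$
Let $\hat\Lambda$ be the minimum of $|\hat a_1-\hat a_0|^2/8$ over the mixed centers, or $\infty$ if there are none.

### 4.2 Local likelihood decoding

Put $\delta=b^\nu L^2$. A pattern $y'\in\{0,1\}^{V_x}$ is *admissible* if there is a polynomial $P$ of degree at most $q$ with the following properties. Its Taylor coefficients at $x$ are bounded by $L$, it satisfies $\|\nabla P(x)\|_\infty=1$, and
$$y'(v)=1\ \text{ if }P(v)>\delta,\qquad y'(v)=0\ \text{ if }P(v)<-\delta.$$

*Step 3.* At a mixed center, let $\hat y$ maximize $\sum_{v\in V_x}y'(v)\hat\ell(v)$ over admissible patterns, and assign the labels $\chi(\hat a_1)\hat y(v)$. Call the resulting map $\hat z$.

**Proposition 2.** *For fixed $d$ and $\nu$, the decoder uses polynomially many arithmetic operations in $m$. Under Assumptions 1 and 2, the following holds with probability tending to one. If $n\le L^2$, then $H(\hat z,z)\le L^{5/2}M$ and $\Lambda-1\le\hat\Lambda\le\Lambda+1$. If $n>L^2$, then $\hat z=z$.*

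## Supplementary Materials

Appendix A proves the propositions and theorems. Appendix B states and proves the lemmas they use.

## A. Proofs

We use three standard facts.

**(F1)** A $C^1$ random map from $\mathbb R^k$ to $\mathbb R^{k+1}$ with uniformly bounded one-point densities almost surely has no zero in a given compact cube (Adler and Taylor, 2007, Lemma 11.2.10).

**(F2)** Independent copies of a centered random function on $\mathcal B$, whose supremum norm and Lipschitz constant are square integrable, satisfy the central limit theorem in $C(\mathcal B)$ (Jain and Marcus, 1975).

**(F3)** The maximum of a continuous Gaussian field with unit variance over a nonempty compact set has no atoms (Ylvisaker, 1968).

Let $\Omega_K$ be the event that $\xi$ is $K$-regular and the following hold on $\mathcal B$.

- (a) The fields $E_+,E_-,U_1,U_2$ have supremum norms and Lipschitz constants at most $K\sqrt n$.
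- (b) The functions $|E_\pm|^2-n$, and the inner product of any two different fields among these four, are at most $K\sqrt n$ in absolute value.

By Lemma 1, it suffices to show for each fixed $K$ that the probability of failure on $\Omega_K$ tends to zero. "With high probability" has this meaning below. The constants $c,C>0$ may depend on $K$ and the model, and $m$ is large. Passing to subsequences, we may assume that $n\le L^2$ always or $n>L^2$ always.

On $\Omega_K$, the fields $a_0$ and $\theta$ have supremum norms and Lipschitz constants at most $C\sqrt n$. Also,
$$|\langle a_0\rangle|\le C\sqrt n,\qquad\text{and}\qquad |\theta|^2\ge cn,\quad \operatorname{sgn}(\xi)\langle a_1\rangle\ge cn\quad\text{where }|\xi|\ge\omega/2.\tag{A.1}$$
In particular, $\Lambda\ge cn$. We call a center *near* if it lies within $3b$ of $\Gamma$, and we write
$$\ell(v)=\tfrac12\{|X(v)-a_0(v)|^2-|X(v)-a_1(v)|^2\}.$$

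### A.1 Proof of Proposition 1

Since $\mathcal B$ is connected, some point $x_0$ lies in the closures of both $\{\rho_0>0\}$ and $\{\rho_0\le0\}$. If the signs agree everywhere, continuity of $\xi$ gives $\xi(x_0)=\omega$. This event has prior probability zero, and the posterior is absolutely continuous with respect to the prior. $\square$

### A.2 Proof of Proposition 2

The coefficients of $P$ in Step 3 range over $2d$ boxes in a space of fixed dimension. The hyperplanes $P(v)=\pm\delta$ cut these boxes into polynomially many faces, which can be enumerated in polynomial time. On each face, the best pattern takes $y'(v)=1\{\hat\ell(v)>0\}$ wherever $|P(v)|\le\delta$. This proves the first claim.

Suppose $n\le L^2$, and condition on a value of $\Theta$ in $\Omega_K$. On the event $\mathcal N$ of Lemma 2, errors arise only from $\hat y\ne y$ at near centers. For a near center $x$, let $k_x$ be the number of voxels of $V_x$ at which $\hat y\ne y$, with $k_x=0$ if $x$ is not mixed.

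The true pattern is admissible by Lemma 4, and $|\hat\ell-\ell|\le1$ by Lemma 2. Hence, on $\mathcal N\cap\{k_x=k\}$, the set $S=\{\hat y\ne y\}$ satisfies
$$\sum_{v\in S}\{1-2y(v)\}\ell(v)\ge-k.$$
For a fixed $S$, this sum has law $\mathrm N(-\varsigma/2,\varsigma)$, where $\varsigma=\sum_{v\in S}|\theta(v)|^2$. Every voxel of $V_x$ is within $7b$ of $\Gamma$, so $\varsigma\ge8k(\Lambda-1)$. The exponential Markov inequality with parameter $1/2$ bounds the probability of the display by $e^{k/2-k(\Lambda-1)}$.

By Lemma 4 and the inequality $\binom jk\le(ej/k)^k$, there are at most $\{C(k+T_x+L^2)/k\}^k$ possible sets $S$. Therefore, for some constant $C_0$,
$$\mathbb P(\mathcal N,\,k_x=k\mid\Theta)\le(C_0e^{-\Lambda}+\beta/k)^k,\qquad \beta=C_0(T_x+L^2)e^{-\Lambda}.$$
Since $\Lambda\ge cn\to\infty$, we have $C_0e^{-\Lambda}\le\min(1/4,\beta)$. If $\beta\le1/4$, then $\mathbb E(k_x1_{\mathcal N}\mid\Theta)\le\sum_kk(2\beta)^k\le8\beta$. If $\beta>1/4$, the bound is at most $2^{-k}$ for $k\ge4\beta$, so the expectation is at most $4\beta+2\le12\beta$. Summing over centers gives
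$$\mathbb E\{H(\hat z,z)1_{\mathcal N}\mid\Theta\}\le Ce^{-\Lambda}\sum_{x\text{ near}}(T_x+L^2).\tag{A.2}$$

By Lemma 3, $\mathbb E\{1_{\Omega_K\cap\mathcal N}H(\hat z,z)/M\}\le CL^2$, with $0/0=0$. Markov's inequality gives $H(\hat z,z)\le L^{5/2}M$ with high probability. The claim about $\hat\Lambda$ is part of Lemma 2.

If $n>L^2$, apply this result to the retained subjects. Their value of $\Lambda$ is at least $cL^2$, so the bound is below one. $\square$

### A.3 Proof of Theorem 1

*Part (i).* Define the statistic $\hat R=L^{5/2}m^\gamma e^{1-\hat\Lambda}$ if $n\le L^2$, and $\hat R=0$ otherwise. By Proposition 2, with probability tending to one,
$$H(\hat z,z)\le\hat R\le e^2L^{5/2}M.$$
Let $z'$ be a posterior draw. The pairs $(z',Y)$ and $(z,Y)$ have the same law, and $\hat z$ and $\hat R$ are functions of $Y$. Hence $\mathbb P\{H(\hat z,z')\le\hat R\}\to1$, and so $\mathbb P\{H(z',z)\le2\hat R\}\to1$.

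It also follows that, with probability tending to one, the Hamming ball of radius $\hat R$ around $\hat z$ has posterior mass at least $3/4$. Suppose this holds. At a voxel where $z^{\rm PIP}(v)\ne\hat z(v)$, we have $\Pi\{z'(v)\ne\hat z(v)\mid Y\}\ge1/2$, and thus
$$\Pi\{z'(v)\ne\hat z(v),\ H(\hat z,z')\le\hat R\mid Y\}\ge1/4.$$
The left sides sum over all voxels to at most $\hat R$. Hence $H(z^{\rm PIP},\hat z)\le4\hat R$ and $H(z^{\rm PIP},z)\le5\hat R\le L^3M$.

*Part (ii).* Use the cubes $Q_j$ and the decomposition $\xi=\xi^\circ+\sum_jZ_j\varphi_j$ of Lemma 5. Let $\mathcal G$ be generated by $\xi^\circ,E_\pm,U_1,U_2$. Given $\mathcal G$, the pairs formed by $Z_j$ and the data in $Q_j$ are independent over $j$.

Let $r_j$ be one minus the largest conditional probability of a label pattern on $Q_j$, given $\mathcal G$ and the data. Put $\mu=\sum_j\mathbb E(r_j\mid\mathcal G)$. Given $\mathcal G$, the data and any randomization, the events that $\tilde z$ errs in $Q_j$ are independent and have probabilities at least $r_j$. The $r_j$ are themselves independent given $\mathcal G$. Consequently,
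$$\mathbb E\{e^{-H(\tilde z,z)}\mid\mathcal G\}\le\prod_j\mathbb E(1-r_j/2\mid\mathcal G)\le e^{-\mu/2},$$
and
$$\mathbb P\{H(\tilde z,z)\le\mu/4\mid\mathcal G\}\le e^{-\mu/4}.\tag{A.3}$$

It remains to bound $\mu$ from below. We may assume $M\ge L^{3d}$, since the claim is trivial otherwise. Then $\Gamma\ne\emptyset$ and $cn\le\Lambda\le L$. Let $x_0\in\Gamma_\sigma$ attain $\Lambda$. By Lemma 6, with high probability there are at least $cm^\gamma L^{1-2d}$ pivotal voxels within $C/L$ of $x_0$, and they lie in distinct cubes. The function $I|E_\sigma|^2$ has Lipschitz constant at most $Cn\le CL$. So each of these voxels $v$ satisfies $\operatorname{sgn}\xi^\circ(v)=\sigma$ and $I(v)|E_\sigma(v)|^2\le\Lambda+C$.

Fix such a voxel $v\in Q_j$, and put $\epsilon_m=L^{-d}$. As a function of $Z_j$, its label switches between $0$ and $\sigma$ at a value $t_v$ with $|t_v|\le\epsilon_m$. No other label in $Q_j$ changes while $|Z_j|\le2\epsilon_m$.

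For $t\in(t_v,t_v+\epsilon_m)$, compare $Z_j=t$ with $Z_j=t-\epsilon_m$. By (2.2), the two laws of the data in $Q_j$ are Gaussian with identity covariance. At $v$, the squared distance between their means is at most $8\Lambda+C$. At each other voxel it is at most $Cnb^{2\nu}$. The total squared distance is therefore
$$\Delta^2\le8\Lambda+C+Cnmb^{d+2\nu}\le8\Lambda+C'.$$
The minimum of the two densities integrates to $2\Phi(-\Delta/2)\ge cL^{-1/2}e^{-\Lambda}$, where $\Phi$ is the standard normal distribution function.

The quantity $r_j$ is at least the smaller of the conditional probabilities of the two label patterns involved. The density of $Z_j$ is bounded below near zero, and a minimum of two integrals is at least the integral of the minimum. Integrating over $t$ gives $\mathbb E(r_j\mid\mathcal G)\ge cL^{-d-1/2}e^{-\Lambda}$.

Thus $\mu\ge cL^{1/2}\cdot L^{-3d}M$ with high probability. This is at least $cL^{1/2}$ and at least $4L^{-3d}M$, so (A.3) completes the proof. $\square$

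### A.4 Proof of Theorem 2

Condition on $\xi$. If $\Gamma=\emptyset$, then $M=0$ and $F_\xi\equiv1$. Otherwise,
$$\log M=I\sqrt{2n}\,(\zeta_n-s_n),\qquad \zeta_n=\max_\pm\max_{\Gamma_\pm}\frac{n-|E_\pm|^2}{\sqrt{2n}},\qquad s_n=\frac{n-n_*}{\sqrt{2n}},$$
and $s_n\to s$. The field $(1-E_{\pm,i}^2)/\sqrt2$ has covariance $\kappa^2$. By (F2), $\zeta_n$ converges in law to a variable with distribution function $F_\xi$, which is continuous by (F3). Hence $\mathbb P(M<1\mid\xi)\to F_\xi(s)$.

If $s$ is finite, then $\sqrt n$ is of order $\sqrt L$. If $s$ is infinite, then $|\log M|\ge I|n-n_*|/2\ge\sqrt L$ with probability tending to one. In both cases $\mathbb P(L^{-3}\le M\le L^{3d})\to0$.

Theorem 1(i) now gives $\mathbb P(\tilde z\ne z,\,M<1)\to0$ for $z^{\rm PIP}$ and for a posterior draw $z'$. Theorem 1(ii) gives $\mathbb P(\tilde z=z,\,M\ge1)\to0$ for every estimator, including these two. Since $\mathbb P(z'=z\mid\Theta,Y)=\Pi(z\mid Y)$ and $\{M<1\}=\{\Lambda>\gamma L\}$, all the claims follow. $\square$

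### A.5 Proof of Theorem 3

*Part (i).* Conditions (a) and (b) and the event $\mathcal N$ do not involve $f$. So we may work on $\Omega_{K'}\cap\mathcal N$ for a large $K'\ge K$, uniformly in $f$. By (b), the retained subjects have $\Lambda\ge(1-1/d+\epsilon/2)L$. By (A.2) and the deterministic bound in Lemma 3, the expected number of errors on this event is at most $Ce^{-\Lambda}m^{1-1/d}\to0$.

*Part (ii).* Let $w_0=\lfloor N/2\rfloor/N$, and consider the $(N+1)^{d-1}$ voxels with last coordinate $w_0$. For each such $v$, take a smooth function $\psi_v$ supported in $B\{v,1/(2N)\}$ with $\psi_v(v)>0$. With independent uniform signs $s_v$, put
$$f(x)=\omega+\tfrac12\omega(x_d-w_0)+\sum_vs_v\psi_v(x).$$
Choose the $\psi_v$ so small that the sum has $C^{q+1}$ norm at most $1/m$. Then every such $f$ is $K$-regular for a fixed large $K$.

Given $E_\pm,U_1,U_2$, the labels on this layer are independent fair bits, and each affects only the data at its own voxel. Under (b), each has Bayes error $\exp[-nI\{1+o(1)\}]\ge m^{-(1-1/d)+\epsilon/2}$. The probability of getting all of them right is therefore at most $\exp(-m^{\epsilon/2})$. The infimum over $f$ is at most the average over the signs, which tends to zero. $\square$

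## B. Additional Lemmas

**Lemma 1.** *Almost surely, $\xi$ is $K$-regular for some $K$. Moreover, $\lim_{K\to\infty}\liminf_m\mathbb P(\Omega_K)=1$.*

*Proof.* The spectral density of $\xi$ is comparable to $(1+|\lambda|^2)^{-\nu-d/2}$. Hence the increments over distance $h\le1/2$ of each derivative of order $q$ have variance at most $Ch^{2(\nu-q)}\log(1/h)$. By Dudley's entropy bound (Adler and Taylor, 2007, Section 1.3), these derivatives almost surely have modulus of continuity $O\{h^{\nu-q}\log(1/h)\}$. This gives condition 1 of Definition 2.

The spectral density is positive, so the derivatives of order at most $q$ at a point have a nondegenerate joint law. Since $q\ge2$, we may apply (F1) on each face of $\mathcal B$, including $\mathcal B$ itself, to $\xi\mp\omega$ and its gradient along that face. Almost surely, then, $\Gamma$ contains no vertex, and at no point of $\Gamma$ does the gradient along a face containing that point vanish. Compactness gives condition 2.

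For $x\in\Gamma$, the tangent hyperplane at $x$ meets the interior of $\mathcal B$. Otherwise it would support $\mathcal B$ and contain the face having $x$ in its relative interior, which has just been excluded. By compactness, there is $c\in(0,1/2)$ such that each of these hyperplanes contains a point $p_x$ with $B(p_x,c)\subset\mathcal B$. By convexity, $B\{x+t(p_x-x),ct\}\subset\mathcal B$ for $0<t\le1$. For small $t$, the level set passes within $O(t^2)$ of the center of this ball. Taking $t=r/(2\sqrt d)$ gives condition 3.

Finally, (a) follows from Markov's inequality, because the $C^1$ norm of a Gaussian field has finite moments. Condition (b) follows from (F2). $\square$

Definition 2 and Taylor's theorem also give the following property.

**(G)** If $x\in\Gamma$ and $r$ is small, then $\mathcal B\cap B(x,r)$ contains a ball of radius $cr$ on which $y=1$, and another on which $y=0$.

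**Lemma 2.** *Let $n\le L^2$. Let $\mathcal N$ be the event that, at every voxel $v$, we have $|e(v)|\le3L$ and the average of $e$ over the voxels within $b/L$ of $v$ has norm at most $L^{-2}/2$. Then $\mathbb P(\mathcal N)\to1$, and the following hold on $\Omega_K\cap\mathcal N$.*

*(i) Centers that are not mixed assign correct labels.*

*(ii) Every mixed center $x$ is near. On $V_x$ we have $\chi(\hat a_1)=\operatorname{sgn}\xi$ and $|\hat\ell-\ell|\le1$.*

*(iii) $\Lambda-1\le\hat\Lambda\le\Lambda+1$.*

*Proof.* A standard normal vector in $\mathbb R^{2n}$ has norm above $\sqrt{2n}+2\sqrt L$ with probability at most $m^{-2}$. Each average contains at least $cm(b/L)^d=cb^{1-\nu}L^{-d}$ terms. A union bound gives $\mathbb P(\mathcal N)\to1$.

Let $p(v)$ be the fraction of voxels with $y=1$ in the average at $v$. On $\Omega_K\cap\mathcal N$,
$$|\bar X(v)-a_0(x)-p(v)\theta(x)|\le L^{-2},\qquad v\in V_x.\tag{B.1}$$
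If $\Gamma$ meets $B(x,b)$, then by (G) the function $p$ takes both values $0$ and $1$ in $B(x,2b)$. By (A.1), $x$ is then mixed. So if $x$ is not mixed, $z$ is constant on $\mathcal B\cap B(x,b)$, and (A.1) and (B.1) show that this constant is $\chi\{\bar X(x)\}$. This proves (i).

If $x$ is not near, then $p$ is constant on the voxels of $B(x,2b)$, and $x$ is not mixed. Thus a mixed center is near, and by (G), $p$ takes both values $0$ and $1$ on $V_x$. By (B.1), the pair of voxels $v,v'$ chosen in Step 2 satisfies
$$\{1-|p(v)-p(v')|\}\,|\theta(x)|\le4L^{-2}.$$
The two averages are therefore within $5L^{-2}$ of $a_0(x)$ and $a_1(x)$. By (A.1), they are ordered correctly and $\chi(\hat a_1)$ has the correct sign. Since $|X(v)-a_j(v)|\le CL$ for $j=0,1$, we get $|\hat\ell-\ell|\le C/L$. This proves (ii).

Likewise, $|\hat a_1-\hat a_0|^2$ is within $C/L$ of $|\theta|^2$ throughout $\mathcal B\cap B(x,4b)$. Every point of $\Gamma$ is within $b$ of a mixed center, and every mixed center is near. This proves (iii). $\square$

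We next measure how evenly the lattice samples the boundary in a window. Write points as $(u,w)\in\mathbb R^{d-1}\times\mathbb R$. Divide $D=[-5b,5b)^{d-1}$ into $k_0^{d-1}$ congruent half-open cubes, called *tiles*. The constant $k_0$ depends on $K$ and is chosen in the proof of Lemma 4.

Let $g$ be a function on $D$, let $t\in\{1,2,4,\dots\}$, and put $h=tb^\nu$. For each tile $D'$ and each $j\in\{-2,-1,0,1\}$, consider the slab
$$\{(u,w):u\in D',\ jh\le w-g(u)<(j+1)h\}.$$
Its *nominal count* is $Nh\cdot\#(D'\cap N^{-1}\mathbb Z^{d-1})$, which lies between $ct$ and $Ct$. Call $t$ *bad* if, in some slab, the number of points of $N^{-1}\mathbb Z^d$ is less than half or more than twice the nominal count. Let $T(g)$ be the smallest element of $\{1,2,4,\dots\}$ that exceeds every bad $t$.

Let $\mathcal P(A)$ be the set of polynomials $P$ of degree at most $q$ whose coefficients are bounded by $A$, and which satisfy $|P(0)|\le Ab$ and $\partial_wP(0)\ge1/A$. For large $m$, the equation $P(0,w)=0$ has exactly one root with $|w|\le\sqrt b$, and this root is $O(b)$. Let $g_P$ be the Taylor polynomial of degree $q$, at $u=0$, of the implicit function through that root. Its coefficients are bounded, and $P\{u,g_P(u)\}=O(|u|^{q+1})$.

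Suppose that $\xi$ is $K$-regular and $x$ is near, and take $x$ as the origin. After a possible change of sign of $\xi$ and a signed permutation of the coordinates, $P_0=J_0\xi-\omega$ lies in $\mathcal P(A)$ for a constant $A$. There are finitely many such choices, and each preserves the lattice and the law of $\xi$. Fix one by any deterministic rule, and put $T_x=T(g_{P_0})$.

**Lemma 3.** *If $\xi$ is $K$-regular, then $\sum_{x\text{ near}}(T_x+L^2)\le Cm^{1-1/d}$. Moreover,*
$$\mathbb E\Big\{1_{\Omega_K}\sum_{x\text{ near}}(T_x+L^2)\Big\}\le Cm^\gamma L^2.$$

*Proof.* The set $\Gamma$ is covered by a bounded number of graphs with bounded Lipschitz constants. So there are at most $Cb^{1-d}=Cm^\gamma$ near centers.

Each lattice column over a tile meets a slab over that tile in $\lfloor Nh\rfloor$ or $\lceil Nh\rceil$ points. Hence $t$ is never bad when $Nh\ge1$, and $T(g)\le2/(Nb^\nu)$. Since $m^\gamma/(Nb^\nu)=m/N$ and $\gamma<1-1/d$, the first claim follows.

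Now let $s=(s_0,s')$ be uniform on $[0,1]\times[0,1]^{d-1}$, and put $\alpha_s(u)=s_0/N+s'\cdot u$. For $u\in N^{-1}\mathbb Z^{d-1}$, the variables $N\alpha_s(u)$ modulo one are uniform and pairwise independent. For the slabs of $g+\alpha_s$, the column counts are therefore pairwise independent, with mean $Nh$ and variance at most $Nh$. By Chebyshev's inequality, $t$ is bad with probability at most $C/t$. Only $O(L)$ values of $t$ can be bad, and $T\le1+2\sum_{t\text{ bad}}t$. So, for every $g$,
$$\int T(g+\alpha_s)\,ds\le CL.\tag{B.2}$$

The prior supplies this randomness. Define $(S_sP)(u,w)=P\{u,w-\alpha_s(u)\}$. This is a linear map on the polynomials of degree at most $q$. It has determinant one, because $S_s-\mathrm{id}$ lowers the degree in $w$. Since $1/N\le b$, we have $S_s^{-1}\mathcal P(A)\subset\mathcal P(A')$ for a constant $A'$. For $P\in S_s^{-1}\mathcal P(A)$, we also have $g_{S_sP}=g_P+\alpha_s$. Thus, for each $s$,
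$$\int_{\mathcal P(A)}T(g_P)\,dP\le\int_{\mathcal P(A')}T(g_P+\alpha_s)\,dP.$$
The set $\mathcal P(A')$ has volume at most $Cb$. Averaging over $s$ and using (B.2) bounds the left side by $CbL$. The coefficients of $J_0\xi$ have a bounded joint density, so $\mathbb E(T_x1_{\Omega_K}1\{x\text{ near}\})\le CbL$. Summing over the $O(b^{-d})$ centers completes the proof. $\square$

**Lemma 4.** *Let $\xi$ be $K$-regular and let $x$ be near. The true pattern $y$ on $V_x$ is admissible. For each $k\ge1$, there is a set of at most $C(k+T_x+L^2)$ voxels outside which every admissible pattern at Hamming distance $k$ from $y$ agrees with $y$.*

*Proof.* Use the coordinates above, and put $g=g_{P_0}$. Within distance $O(b)$ of the origin, we have $|\xi-\omega-P_0|\le Cb^\nu L=o(\delta)$ and $\partial_w\xi\ge c$. Hence the polynomial $P_0/\|\nabla P_0(0)\|_\infty$ shows that $y$ is admissible.

Since $q+1\ge\nu$, we also have $|\xi\{u,g(u)\}-\omega|\le Cb^\nu L$ on $D$. Therefore, on $B(0,4b)$,
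$$\xi>\omega\ \text{ if }w-g(u)\ge\delta,\qquad |\xi|<\omega\ \text{ if }w-g(u)\le-\delta.\tag{B.3}$$
Condition 3 of Definition 2 gives a ball of radius $b/K$, centered on $\Gamma$, inside $\mathcal B\cap B(0,4b)$. By (B.3) and the bound on $\nabla g$, this ball contains a layer
$$\{(u,w):u\in D^*,\ |w-g(u)|\le c_*b\},$$
where $D^*\subset D$ is a cube of side $c_*b$. All lattice points of the layer belong to $V_x$.

Let $\Psi$ be a polynomial in $u$ of degree at most $q^2$. Scaling and equivalence of norms give $\sup_D|\Psi|+b\sup_D|\nabla\Psi|\le C\sup_{D^*}|\Psi|$. For large $k_0$, each point of $D^*$ is within $Cb/k_0$ of all points of some tile contained in $D^*$. Thus
$$\sup_{D^*}|\Psi|\le\max_{D'\subset D^*}\inf_{D'}|\Psi|+(C/k_0)\sup_{D^*}|\Psi|.$$
Fixing $k_0$ large, we obtain
$$\sup_D|\Psi|+b\sup_D|\nabla\Psi|\le C\max_{D'\subset D^*}\inf_{D'}|\Psi|.\tag{B.4}$$

Let $t$ be the smallest power of two with $t\ge\max(T_x,L^2,C_1k)$. The constant $C_1$ is chosen so that every slab at this or a larger value of $t$ contains more than $k$ lattice points. Put $h=tb^\nu\ge\delta$. It suffices to confine the disagreements to $Ct$ voxels.

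Let $c_1$ be a small constant. If $h\ge c_1b$, then $\#V_x\le Cmb^d\le Ct$, and we are done. Suppose $h<c_1b$. Let $y'$ be admissible and at distance $k$ from $y$, let $P$ be its polynomial, and put $\Psi(u)=P\{u,g(u)\}$. Within distance $O(b)$ of the origin, $\nabla P=\nabla P(0)+O(Lb)$. In particular, $\nabla P$ is bounded there.

Take a tile $D'\subset D^*$. Its slab with $j=1$ contains more than $k$ voxels of $V_x$, all with $y=1$ by (B.3). One of them has $y'=1$, and so $P\ge-\delta$ there. Similarly, the slab with $j=-2$ contains a voxel at which $P\le\delta$. Hence $\Psi\ge-Ch$ somewhere in $D'$, and $\Psi\le Ch$ somewhere in $D'$. By continuity, $\inf_{D'}|\Psi|\le Ch$. Now (B.4) gives
$$\sup_D|\Psi|\le Ch,\qquad|\nabla\Psi(0)|\le Cc_1.$$

We have $\nabla\Psi=\nabla_uP+\partial_wP\,\nabla g$ and $\|\nabla P\|_\infty=1+o(1)$. For small $c_1$, it follows that $\partial_wP$ has constant sign and $|\partial_wP|\ge c$ within distance $O(b)$ of the origin. So there is a constant power of two $C_2$, independent of $c_1$, with the following property. At every voxel of $V_x$ with $|w-g(u)|\ge C_2h$, we have $|P|>\delta$, and $P$ has the sign of $\{w-g(u)\}\partial_wP$. Decrease $c_1$ so that $2C_2c_1\le c_*$.

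If $\partial_wP<0$, then $y'\ne y$ throughout the slab $C_2h\le w-g(u)<2C_2h$ over a tile in $D^*$. This slab has more than $k$ voxels, a contradiction. Therefore $\partial_wP>0$, and $y'=y$ wherever $|w-g(u)|\ge C_2h$. Since $C_2t$ is not bad, at most $Ct$ voxels remain. $\square$

For the lower bound, partition $\mathcal B$ into congruent cubes $Q_j$ of side $1/\lceil1/b\rceil$, assigning each voxel to one cube. The *core* of a cube is the concentric cube of half the side. Fix a smooth $[0,1]$-valued function that is supported inside the unit cube and equals one on its core. Let $\varphi_j$ be its rescaled copy on $Q_j$, multiplied by $c_0b^\nu$.

**Lemma 5.** *For a small constant $c_0>0$, we can write $\xi=\xi^\circ+\sum_jZ_j\varphi_j$, where the $Z_j$ are independent standard normal variables, independent of the centered Gaussian field $\xi^\circ$. The one-point densities of $\xi^\circ$ are bounded by $C$. For distinct $x,x'\in\mathcal B$, the density of $\{\xi^\circ(x),\xi^\circ(x')\}$ is bounded by $C|x-x'|^{-1}$, and its gradient is bounded by $C|x-x'|^{-2}$.*

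*Proof.* The reproducing kernel Hilbert space of $\kappa$ is the Sobolev space of order $\nu+d/2$ on $\mathbb R^d$, with an equivalent norm. The $\varphi_j$ have disjoint supports. So for each integer $k\ge0$, the Sobolev norm of order $k$ of $\sum_j\beta_j\varphi_j$ is at most $C_kc_0b^{\nu+d/2-k}|\beta|$. By interpolation, its norm in the kernel space is at most $|\beta|$ when $c_0$ is small.

For any finite linear combination $\lambda$ of point evaluations, it follows that
$$\sum_j\lambda(\varphi_j)^2=\sup_{|\beta|\le1}\lambda\Big(\sum_j\beta_j\varphi_j\Big)^2\le\operatorname{var}\lambda(\xi).$$
Thus $\kappa-\sum_j\varphi_j\otimes\varphi_j$ is a covariance kernel, which gives the decomposition.

The covariance matrix of $\xi(x)$ and $\{\xi(x')-\xi(x)\}/|x-x'|$ has eigenvalues bounded below, uniformly over distinct $x,x'\in\mathcal B$. This follows from compactness, strict positive definiteness of $\kappa$, and nondegeneracy of $(\xi,\nabla\xi)$. At most two of the $\varphi_j$ are nonzero at $x$ or $x'$, so replacing $\xi$ by $\xi^\circ$ changes this matrix by $O(b^{2\nu-2})$. The corresponding density for $\xi^\circ$ is therefore bounded and has a bounded gradient. A linear change of variables gives the claims. $\square$

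Put $\delta'=c_0b^\nu L^{-d}$. Call a voxel $v$ in the core of $Q_j$ *pivotal* if $\big||\xi^\circ(v)|-\omega\big|\le\delta'$, while $\big||\xi^\circ(v')|-\omega\big|>3\delta'$ for every other voxel $v'\in Q_j$. Each cube has at most one pivotal voxel.

**Lemma 6.** *With high probability on $\Omega_K$, every point of $\Gamma$ has at least $cm^\gamma L^{1-2d}$ pivotal voxels within distance $C/L$.*

*Proof.* Partition $\mathcal B$ into $O(L^d)$ congruent cubical cells with side of order $1/L$. For the set $S$ of core voxels in a cell, put
$$O_h(S)=\frac1{mh}\#\big\{v\in S:\big||\xi^\circ(v)|-\omega\big|\le h\big\}.$$
Let $\eta=\sqrt b$ and $r=\eta^{1/3}$. Expand $\mathbb E\{O_{\delta'}(S)-O_\eta(S)\}^2$ as a sum over pairs of voxels, and apply Lemma 5.

The diagonal terms contribute at most $C/(m\delta')$. Distinct pairs within distance $r$ contribute at most $Cr^{d-1}$, because
$$\sum_{v':\,0<|v'-v|\le r}|v'-v|^{-1}\le Cmr^{d-1}.\tag{B.5}$$
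For the remaining pairs, note that the function $t\mapsto h^{-1}1\{||t|-\omega|\le h\}$ has mass $2$ near each of $\pm\omega$, for both values of $h$. The values of the joint density at the four points $(\pm\omega,\pm\omega)$ therefore cancel, and the gradient bound leaves at most $C\eta/r^2$.

All three contributions are bounded by a negative power of $m$. By Chebyshev's inequality and a union bound, with high probability,
$$|O_{\delta'}(S)-O_\eta(S)|\le L^{-d}\quad\text{for every cell}.\tag{B.6}$$
With high probability we also have $\sup|\xi-\xi^\circ|\le b^\nu L$.

Let $x\in\Gamma$. By Definition 2, the subset of $\mathcal B\cap B(x,1/L)$ on which $\big||\xi|-\omega\big|\le\eta/4$ has volume at least $c\eta L^{1-d}$. On every cube $Q_j$ that meets this set, $\big||\xi^\circ|-\omega\big|\le\eta$. These cubes contain at least $cm\eta L^{1-d}$ core voxels, and they meet a bounded number of cells. So some cell within $C/L$ of $x$ has $O_\eta(S)\ge cL^{1-d}$. By (B.6), that cell has at least $cm\delta'L^{1-d}$ core voxels with $\big||\xi^\circ|-\omega\big|\le\delta'$.

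If such a voxel is not pivotal, it belongs to a pair of distinct voxels in one cube, both satisfying $\big||\xi^\circ|-\omega\big|\le3\delta'$. By Lemma 5 and (B.5) with radius $Cb$, the expected number of these pairs in the whole image is at most
$$Cm^2b^{d-1}\delta'^2\le Cm\delta'L^{-d}.$$
By Markov's inequality, with high probability there are at most $m\delta'L^{1/2-d}$ of them. At least $cm\delta'L^{1-d}=cc_0m^\gamma L^{1-2d}$ pivotal voxels therefore remain in the cell. $\square$
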